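# Cache Placement with Unknown Popularity and Switching Costs: Optimal Logarithmic Regret under Correlated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infostation that stores files of different sizes in a cache of capacity $M$, observes the demands for the stored files only, and pays for every file it fetches. Blasco and Gündüz proved an $O(\sqrt t)$ regret bound for this problem, against a fraction $\alpha\beta$ of the optimal reward. We give a polynomial-time algorithm whose regret against the full optimum is $O(\log t)$ and whose switching cost is $O(\log\log t)$. Against any fraction $\alpha\beta<1$, its regret is bounded above uniformly in time. We also determine the best worst-case coefficient of $\log t$ under arbitrarily correlated demands. For $F$ files with $\kappa\ge2$ distinct sizes, largest size $s$ and reward gap $\Delta$, it has order $(Fs^2+\min\{\kappa M^2,FsM\})/\Delta$ per user. For large libraries with integer sizes it has order $Fs^2/\Delta$, which does not grow with the capacity. General combinatorial bandit bounds give no better than $FsM/\Delta$.

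## I. Introduction

A cache near the wireless users relieves the cellular network only if it holds the files they request. Local popularity has to be learnt, and learning is expensive for two reasons. A file on trial occupies space that a better file could use, and fetching it loads the backhaul.

Blasco and Gündüz [1] modelled this as a combinatorial multi-armed bandit (MAB) problem with switching costs. Their cache controller (CC) calls a solver that returns an $\alpha$-approximate placement with probability $\beta$. Their Theorem 1 bounds the regret against $\alpha\beta$ times the optimal reward by $O(\sqrt t)$. They obtain $O(\log t)$ only for an exact solver and a unique optimum.

Later techniques for rarely switching policies make a logarithmic order unsurprising. Our main concern is therefore its coefficient. Under correlated demands, the known worst-case coefficients grow with the *product* of library size and cache capacity, and this is unavoidable for general combinatorial bandits [3]. We show that caching is easier. Our contributions are the following.

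- We give a horizon-free, polynomial-time algorithm that needs no solver. On every instance, ties included, it has logarithmic regret against the exact optimum and $O(\log\log t)$ switching cost.
- We show that the product of library size and capacity can be replaced by a sum when there are few distinct sizes. The capacity disappears from the coefficient when the sizes are bounded integers.
- We prove that, whenever $\alpha\beta<1$, the regret defined in [1] is at most a constant that depends on neither time nor any reward gap.
- We prove a lower bound that matches our worst-case coefficient up to an absolute factor, and show that the order $\log\log t$ is necessary.

Section II reviews earlier work and Section III gives the model. Section IV contains the algorithm and its guarantees, Section V the lower bounds, and Section VI the conclusions. Proofs are in the appendices.

## II. Related Work

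Combinatorial bandits with approximate solvers were analysed in [2]. The closest regret bound to ours is that of Kveton et al. [3], which allows arbitrary correlations and has no switching cost. If at most $K$ files fit in the cache, its coefficient of $\log t$ has order $FKs^2/\Delta$ per user, and $Ks\ge M/2$.

Smaller coefficients are known under further assumptions. The factor $K$ disappears for matroids [4], which in caching covers equal file sizes. It also disappears for independent rewards [5], for which polynomial-time algorithms are studied in [6]. The covariance-dependent bounds of [7], [8] are better under weak correlation, but retain the factor $K$ in the worst case. Graves and Lai [9] characterise optimal coefficients implicitly, through an optimisation problem. We are not aware of an earlier determination of the worst-case coefficient for knapsack constraints with correlated rewards.

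Rare switching goes back at least to UCB2 [10]. For combinatorial actions and a known horizon, Kim et al. [11] obtain $\tilde O(\sqrt t)$ regret with $O(F\log\log t)$ solver calls.

We borrow several ideas:

- elimination with one representative action per arm [11], and doubly exponential epochs [12];
- a pilot estimate followed by a test and a fallback [13] (see [14] for a test-and-rebuild scheme on matroids);
- exploration designs computed by Frank–Wolfe steps and then sparsified [5];
- the size of exchanges as a complexity measure [15], and the classical bound on primitive partition identities [16], which is the substance of Property 1;
- lower bounds built from perfectly correlated groups [3].

Reducing the correlation between selected arms was used for adversarial semi-bandits with graph feedback in [17]. Our main new ingredient is Property 2, which achieves such a reduction under a knapsack constraint without losing reward.

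## III. System Model

The library $\mathcal F$ has $F$ files of known sizes $0<S_f\le M$. For any quantity indexed by files, its value on a set is the sum over that set. A set $A$ is *feasible* if $S(A)\le M$. We assume $S(\mathcal F)>M$, so $F\ge2$. Files of equal size form the *classes* $\mathcal F_1,\dots,\mathcal F_\kappa$, and $s=\max_fS_f$.

The demand vectors $d^t\in[0,1]^F$ are independent and identically distributed over the periods $t$, with unknown mean $(\theta_f)\ne0$. Within a period, their coordinates may depend on each other arbitrarily. In period $t$ the CC stores a feasible set $\mathcal M^t$. For each $f\in\mathcal M^t$ it observes $d^t_f$ and earns $US_fd^t_f$, where $U$ is the number of users. Initially $\mathcal M^0=\emptyset$.

Let $v_f=S_f\theta_f$, and let $v^*$ be the maximum of $v(A)$ over feasible sets. The *gap* of $A$ is $\Delta(A)=v^*-v(A)\le M$. Let $\Delta$ be the smallest positive gap and $\Delta_f=\min_{A\ni f}\Delta(A)$. The set $Z^*=\{f:\Delta_f=0\}$ is the union of the optimal sets.

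The sampling-regret and the switching-regret are
$$R_{Sa}(t)=U\,\mathbb E\sum_{i=1}^t\Delta(\mathcal M^i),\qquad R_{Sw}(t)=\mathbb E\sum_{i=1}^tS(\mathcal M^i\setminus\mathcal M^{i-1})-M .$$
For a weight $w\ge0$, put $R(t)=R_{Sa}(t)+wR_{Sw}(t)$. The quantity bounded in [1, Theorem 1] is
$$R_{\alpha,\beta}(t)=R(t)-(1-\alpha\beta)Uv^*t\le R(t).$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

## IV. Learning the Optimal Cache Content: Regret Bounds

### A. Exchanges and exploration designs

Call the sizes *divisible* if each distinct size divides the next larger one, as in the simulations of [1]. Define $W$ by the first case that applies:
$$W=\begin{cases}s&\text{for divisible sizes},\\ \min\{M,s^2\}&\text{for integer sizes},\\ M&\text{otherwise.}\end{cases}$$

**Property 1.** *Let $A,A'$ be feasible and $f\in A'\setminus A$. There are $X\subseteq A\setminus A'$ and $X'\subseteq A'\setminus A$, with $f\in X'$ and $S(X')\le W$, such that $(A\setminus X)\cup X'$ and $(A'\setminus X')\cup X$ are both feasible.*

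A placement can therefore be certified by examining groups of new files of total size at most $W$. For files drawn from a set $Y$, the cost of doing so is governed by the monotone function
$$V(Y)=\sum_{f\in Y}S_f^2+W\sum_{\sigma=1}^{\kappa}\min\{W,\,S(Y\cap\mathcal F_\sigma)\}.$$
Given estimates $y_f\ge0$ of $v_f$, write $\hat\Delta(A)=\max_{A'\text{ feasible}}y(A')-y(A)$.

**Property 2.** *Let $\mathcal N$ be the family of feasible sets with $\hat\Delta(A)\le x$, and let $Y\neq\emptyset$ be covered by $\mathcal N$. There is a design of at most $2F^2$ triples $(p_i,A_i,h_i)$, where the $p_i>0$ sum to one, $A_i$ is feasible, and $h_i\in\mathbb R_+^Y$ vanishes outside $A_i$, such that:*

1. $\sum_ip_i\hat\Delta(A_i)\le x$;
2. $\sum_ip_ih_{i,f}=1$ *for all $f\in Y$;*
3. $\sum_ip_i\big(\sum_{f\in B}S_fh_{i,f}\big)^2\le36V(Y)$ *for every $B\subseteq Y$ that has $S(B)\le W$ and lies in a member of $\mathcal N$.*

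The design reshuffles files of equal size. Rarely stored files are then observed mostly in different periods, so the correlation between their demands has little effect.

### B. The Refine-and-Audit algorithm

The *state* of the CC is a set $Z$ of candidate files, with a feasible *witness* $A_f\ni f$ for each $f\in Z$. The initial state is $Z=\mathcal F$, $A_f=\{f\}$. A *block* is a run of periods during which one prescribed set is stored.

**Refine$(\epsilon,L)$.**

1. For each $f\in Z$, store $A_f$ for $\lceil32LM^2/\epsilon^2\rceil$ periods. Let $\hat\theta_f$ be the mean demand for $f$ in that block. Let $y_f$ be $S_f\hat\theta_f$ rounded down to a multiple of $\epsilon/(8F)$.
2. Let $y^*$ be the maximum of $y(A)$ over feasible $A\subseteq Z$. Keep the files that lie in a feasible $A\subseteq Z$ with $y(A)\ge y^*-\epsilon/2$, and take such sets as their new witnesses.

At least one file is always kept.

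**Algorithm 1 (Refine-and-Audit).** Put $x_k=M2^{-k}$. In epoch $j=0,1,\dots$, let $\epsilon_j=M2^{-2^j}$, $L_j=2^{j+2}$ and $J=\lceil j/2\rceil$.

1. **Refine.** Run Refine$(\epsilon_j,L_j)$. In Step 2, $Z$ is the candidate set *before* this call, and $y_f$, $f\in Z$, are the estimates from this call.
2. **Audit** (skipped if $Z=\mathcal F$).
   - (a) Store each $f\notin Z$ alone for $\lceil L_jS_f^2/M^2\rceil$ periods. Form $y_f$ from this *pilot* block, with the same rounding as in Step 1.
   - (b) Let $\mathcal N_k$ be the family of feasible sets with $\hat\Delta(A)\le x_k$. Let $Y_k$ consist of the files outside $Z$ that lie in a member of $\mathcal N_k$. If $Y_J\ne\emptyset$, *reject* and go to Step 3.
   - (c) For each $0\le k<J$ with $Y_k\ne\emptyset$, take the design of Property 2 for $(x_k,Y_k)$. Put $N_k=1152\,V(Y_k)L_j/x_k^2$ and store each $A_i$ for $\lceil N_kp_i\rceil$ periods. With $\bar d_{i,f}$ the mean demand for $f$ in that block, set
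   $$\hat v^k_f=S_f\sum_{i:\,f\in A_i}p_ih_{i,f}\bar d_{i,f},\qquad f\in Y_k .$$
   - (d) *Reject* if $\hat v_f^k>y_f+x_k/(4F)$ for some $k$ and $f\in Y_k$.
3. **Rebuild.** After a rejection, return to the initial state and run Refine$(x_k,L_j)$ for $k=1,\dots,2^j$.

### C. Regret bounds

In late epochs Step 1 stores only optimal sets, with high probability. The regret then comes from the audit, which confirms the earlier eliminations at a higher confidence level. Its $k$th scale costs about $V(Y_k)L_j/x_k$. Summing over the scales leads to
$$\Gamma=\int_0^\infty V(\{f:0<\Delta_f\le x\})\,\frac{dx}{x^2}.$$
The definition of $V$ and the inequality $S_f\le W$ give
$$\sum_{f\notin Z^*}\frac{S_f^2}{\Delta_f}\le\Gamma\le\min\Big\{\frac{Fs^2+\min\{\kappa W^2,FsW\}}{\Delta},\ 2W\sum_{f\notin Z^*}\frac{S_f}{\Delta_f}\Big\}.\tag{1}$$

**Theorem 1.** *Let $H=F^2M\log(2M/\Delta)$ and $D=FM/\Delta$. For every library, every demand distribution and all $t\ge3$, Algorithm 1 satisfies*
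$$R_{Sa}(t)\le CU\big(\Gamma\log t+H\log\log t+MD^6\big),$$
$$R_{Sw}(t)\le C\big(H\log\log t+MD^6\big).$$
*Apart from accumulating the observed demands, it performs $\mathrm{poly}(F)\sqrt t$ arithmetic operations in the first $t$ periods.*

Since $R_{\alpha,\beta}\le R$, this replaces the $O(\sqrt t)$ bound of [1] for all $\alpha,\beta$. The switching weight $w$ does not enter the leading term.

The coefficient in [3], stated with per-file gaps, has order at least $UKs^2\sum_{f\notin Z^*}1/\Delta_f$. By (1) and $M\le2Ks$, our coefficient never exceeds it by more than an absolute factor. In the worst case, (1) gives the following.

| File sizes | Upper bound on $\Gamma\Delta$ |
|---|---|
| arbitrary | $Fs^2+\min\{\kappa M^2,FsM\}$ |
| integer | $Fs^2+\kappa s^4$, which is at most $2Fs^2$ if $F\ge s^3$ |
| divisible | $2Fs^2$ |

Whenever the term $Fs^2$ dominates, the whole factor $K$ is saved.

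For the approximate benchmark of [1], the regret does not grow at all.

**Theorem 2.** *Let $\alpha\beta<1$ and $D'=FM/((1-\alpha\beta)v^*)$. Algorithm 1, which does not use $\alpha$ or $\beta$, satisfies*
$$\sup_{t\ge1}R_{\alpha,\beta}(t)\le C(U+w)MD'^3\log^2\big((1+w/U)D'\big).$$

## V. Learning the Optimal Cache Content: Lower Bounds

A policy is *consistent* for a library if $R_{Sa}(t)=o(t^b)$ for every $b>0$ and every demand distribution.

**Theorem 3.** *Let $M=ms$ for an integer $m\ge1$, and let $F\ge4m$. In each case below there is a library of $F$ files, with largest size $s$, that has the following property. For every sufficiently small $\Delta$, there is a demand distribution with smallest positive gap $\Delta$ under which all consistent policies satisfy*
$$\liminf_{t\to\infty}\frac{R_{Sa}(t)}{\log t}\ge\frac{U\Lambda}{200\,\Delta}.$$

- *(a) All sizes are equal, and $\Lambda=Fs^2$.*
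- *(b) There are at most $\kappa$ sizes, for any given $\kappa\ge2$, and $\Lambda=Fs^2+\min\{\kappa M^2,FsM\}$.*
- *(c) For an integer $s\ge2$ with $m\ge s-1$, there are at most two sizes, both integers, and $\Lambda=Fs^2+s^4$.*

In this range of parameters, the first and third rows of the table are therefore optimal up to absolute factors. The second row is optimal when $F\ge\kappa s^2$, and also when $\kappa\geq2$ is bounded and $m\ge s-1$.

The order of the switching-regret is optimal too, by a standard change of measure.

**Theorem 4.** *Consider two files of size $M$. A policy with $R_{Sa}(t)=O(\log t)$ for all independent Bernoulli demands has $R_{Sw}(t)=\Omega(\log\log t)$ when the means are $(1/2,1/4)$.*

## VI. Conclusions

We have replaced the $O(\sqrt t)$ guarantee for cache placement with switching costs by a logarithmic bound against the exact optimum, and by a constant against any smaller fraction of it. The worst-case coefficient of $\log t$ is optimal up to an absolute factor. The gain over general combinatorial bandits comes from reshuffling files of equal size and from testing only small exchanges.

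The results have three limitations. The additive term $MD^6$ is large, so the improvement over [3] concerns long horizons. The algorithm uses the knapsack structure and does not cover abstract rewards accessed only through a solver. Finally, for small libraries with many distinct integer sizes, a factor $\kappa$ remains between our upper and lower bounds on the $s^4$ term.

## Appendix A. Proofs of Theorems 1 and 2

We use Hoeffding's inequality [18]. If $T$ is a sum of independent variables with ranges of lengths $c_i$, then each of the events $T-\mathbb ET\ge z$ and $T-\mathbb ET\le-z$ has probability at most $\exp(-2z^2/\sum c_i^2)$. We always apply it conditionally on the past, to blocks whose contents and lengths are already fixed. Within epoch $j$ we write $L=L_j$. The running time is treated in Appendix D.

### A. Reliability of an epoch

A state is *$\epsilon$-valid* if $Z^*\subseteq Z$ and all its witnesses have gap at most $\epsilon$. The initial state is $M$-valid.

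A call of Refine$(\epsilon,L)$ is *accurate* if $|\hat\theta_f-\theta_f|\le\epsilon/(8M)$ for all $f\in Z$. This fails with probability at most $2Fe^{-L}$. An accurate call satisfies, after rounding,
$$|y(A)-v(A)|\le\epsilon/4\quad\text{for all feasible }A\subseteq Z.\tag{2}$$
If also $Z^*\subseteq Z$, then every optimal set passes the threshold $y^*-\epsilon/2$, and every set that passes has gap at most $\epsilon$. The new state is thus $\epsilon$-valid.

Next consider scale $k$ of an audit. Let $B\subseteq Y_k$ have $S(B)\le W$ and lie in a member of $\mathcal N_k$. By item 2 of Property 2, $\hat v^k(B)$ has mean $v(B)$. Each period of block $i$ contributes an independent term of range at most $p_i\sum_{f\in B}S_fh_{i,f}/\lceil N_kp_i\rceil$. By item 3, the squared ranges sum to at most $36V(Y_k)/N_k$. Hence, for either sign,
$$\mathbb P\big(\pm(\hat v^k(B)-v(B))\ge z\big)\le\exp(-64Lz^2/x_k^2).\tag{3}$$

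Call an epoch *faulty* if one of its Refine calls is inaccurate, or if $Z^*\not\subseteq Z$ and the audit does not reject. By the above, an epoch $j$ that is not faulty ends in an $\epsilon_j$-valid state, whatever state it started from. We claim that
$$\mathbb P(\text{epoch }j\text{ is faulty})\le2FL_je^{-L_j}.\tag{4}$$

Inaccurate calls contribute at most $(1+2^j)2Fe^{-L}\le FLe^{-L}$. Now condition on the history up to the end of the pilot. It suffices to treat the case in which Step 1 was accurate, $Z^*\not\subseteq Z$ and $Y_J=\emptyset$. Here $j\ge1$, because $Z=\mathcal F$ in epoch 0.

Let $A_Z$ maximise $v$ over the feasible subsets of $Z$. Let $A^*$ be an optimal set containing a file $f\notin Z$. Apply Property 1 to $A_Z$, $A^*$ and $f$. The optimality of $A^*$ gives $v(X')\ge v(X)$. So $A'=(A_Z\setminus X)\cup X'$ has $v(A')\ge v(A_Z)$. The set $B=A'\setminus Z$ is nonempty and has $S(B)\le W$.

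Since $Y_J=\emptyset$, any maximiser $\hat A$ of $y$ lies in $Z$, and $x_J<\hat\Delta(A')\le M$. Choose $k<J$ with $x_k/2<\hat\Delta(A')\le x_k$. Then $A'\in\mathcal N_k$ and $B\subseteq Y_k$. Using $v(A')\ge v(\hat A)$, and (2) for $\hat A$ and $A'\cap Z$, we obtain
$$v(B)-y(B)\ge\hat\Delta(A')-\epsilon_j/2>3x_k/8,$$
where we used $\epsilon_j\le x_J/2\le x_k/4$.

If the audit does not reject, then $\hat v^k(B)\le y(B)+x_k/4<v(B)-x_k/8$. Both $B$ and $k$ are fixed under our conditioning, so (3) bounds the probability of this by $e^{-L}$. This proves (4).

### B. A rough bound for every epoch

Let $G_j(z)$ be the sum of the gaps over those periods of epoch $j$ whose gap is at least $z$. Thus $G_j(\Delta)$ is the sum of all its gaps. Let $Q_j$ be its number of blocks, so that its switching cost is at most $MQ_j$.

Since $V(Y_k)\le2FM^2$ and $4^J\le L$, an audit lasts at most $C(FL^2+F^2L)$ periods. Also $Q_j\le CF^2L$. The whole epoch lasts at most $CF^2L^22^{L/2}$ periods.

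For $j\ge1$, let $E_j$ be the event that neither epoch $j-1$ nor epoch $j$ is faulty. By (4), $\mathbb P(E_j^c)\le4FL_je^{-L_j/2}$. The expected sum of $G_j(\Delta)+MQ_j$, over epoch 0 and all epochs in which $E_j$ fails, is therefore at most
$$CMF+CMF^3\sum_jL_j^3(2/e)^{L_j/2}\le CMF^3.\tag{5}$$

Now suppose that $E_j$ holds, and let $0<z\le M$. The gaps in Step 1 are at most $\epsilon_{j-1}$. They contribute to $G_j(z)$ only if $\epsilon_{j-1}\ge z$, and then they contribute at most
$$33FL(M/\epsilon_{j-1})^4\epsilon_{j-1}\le33FLM(M/z)^3.$$
The $k$th call of a rebuild has gaps at most $x_{k-1}$. It contributes only if $2^k\le2M/z$, and then at most $66FLM2^k$. Adding the audit, we get
$$G_j(z)+MQ_j\le CM\big[(FM/z)^3L_j+FL_j^2\big]\quad\text{on }E_j.\tag{6}$$

Finally, epoch $j-1$ lasts at least $(M/\epsilon_{j-1})^2=2^{2^j}$ periods. Hence
$$2^j\le\log_2t\quad\text{if epoch }j\ge1\text{ has begun by period }t.\tag{7}$$

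### C. Proof of Theorem 1

Call epoch $j$ *late* if $L_j\ge4096D^2\log L_j$. All other epochs have $L_j\le CD^2\log D$. By (6) with $z=\Delta$, and since $F\le D$, their total contribution on the events $E_j$ is at most $CMD^5\log^2D\le CMD^6$.

Fix a late epoch. Then
$$\epsilon_j\le\epsilon_{j-1}\le x_J\le2M/\sqrt L\le\Delta/64.$$
Suppose that the epoch starts in an $\epsilon_{j-1}$-valid state and that Step 1 is accurate. Both hold on $E_j$. All the initial witnesses are then optimal, so $Z=Z^*$ and Step 1 has no sampling-regret. If $Z=\mathcal F$, the epoch ends there, after $F$ blocks. Otherwise we examine the audit.

*1) The audit rarely rejects.* Except with probability $2F\exp(-L/(512D^2))\le2FL^{-8}$, every pilot estimate $S_f\hat\theta_f$ is within $\Delta/(32F)$ of $v_f$. Call such a pilot *good*. It gives $|y_f-v_f|\le\Delta/(16F)$ for $f\notin Z$. Together with (2), this implies
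$$|\hat\Delta(A)-\Delta(A)|\le\Delta/4\quad\text{for all feasible }A.$$
For $f\in Y_k$ we then have $\Delta\le\Delta_f\le x_k+\Delta/4$. Consequently,
$$x_k\ge3\Delta/4\quad\text{and}\quad0<\Delta_f\le2x_k .\tag{8}$$
In particular $Y_J=\emptyset$, and at most $C\log(2M/\Delta)$ scales are used.

A rejection in Step 2(d) now requires $\hat v_f^k-v_f>x_k/(8F)$ for some $k,f$. By (3) with $B=\{f\}$, each such event has probability at most $e^{-L/F^2}\le L^{-8}$.

So the probability that $E_j$ holds and either the pilot is not good or the audit rejects is at most $CFL^{-7}\le CL^{-6}$. In a late epoch, (6) is at most $CML^3$. These cases therefore contribute at most $CM\sum_jL_j^{-3}\le CM$ in total. In the remaining case the pilot is good and there is no rebuild.

*2) Sampling-regret.* By (1) and $\Delta_f\le M$, the gaps of the pilot sum to at most
$$\sum_{f\notin Z^*}M(LS_f^2/M^2+1)\le\Gamma L+FM.$$
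By item 1 of Property 2, the gaps at scale $k$ sum to at most
$$N_k(x_k+\Delta/4)+2F^2M\le CLV(Y_k)/x_k+2F^2M.$$
By (8),
$$\frac{V(Y_k)}{x_k}\le4\int_{2x_k}^{4x_k}V(\{f:0<\Delta_f\le x\})\frac{dx}{x^2}.$$
These intervals have disjoint interiors. Hence $G_j(\Delta)\le C(\Gamma L_j+H)$.

*3) Switching-regret.* Step 1 and the pilot use $F$ blocks together, and each scale uses at most $2F^2$. Hence $MQ_j\le CH$.

By (7), at most $\log_2\log_2t$ epochs $j\ge1$ have begun by period $t$, and their $L_j$ sum to at most $8\log_2t$. Summing the bounds above and adding (5) proves both inequalities. ∎

### D. Proof of Theorem 2

Put $\delta=(1-\alpha\beta)v^*$. Every feasible $A$ satisfies
$$\Delta(A)-\delta\le\Delta(A)\,\mathbb I\{\Delta(A)\ge\delta/2\}-\delta/2.$$
Applying (5), (6) with $z=\delta/2$, and (7), we get
$$R_{\alpha,\beta}(t)\le C(U+w)MD'^3\log^2(2t)-U\delta t/2.$$
The right-hand side is positive only if $t/\log^2(2t)\le C(1+w/U)D'^4$. In that case $\log(2t)\le C\log((1+w/U)D')$, which gives the claim. ∎

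## Appendix B. Proof of Property 1

If $W=M$, take the two full set differences. Otherwise the sizes are integers, after dividing by the smallest size in the divisible case. Round the capacity down to an integer. Pad $A$ and $A'$ to full capacity with distinct dummy files of size one.

Call a nonempty pair $(X,X')$ of subsets of the two padded differences *balanced* if $S(X)=S(X')$. The full differences form a balanced pair, which splits into minimal balanced pairs. Exchanging the pair that contains $f$, and then deleting the dummies, keeps both sets feasible. It remains to bound $S(X')$ for a minimal pair.

*Integer sizes.* Start a counter at zero. When it is nonpositive, add the size of an unused file of $X'$. When it is positive, subtract the size of an unused file of $X$. By balance, this can continue until all files are used. The counter stays in $[1-s,s]$.

If the counter had the same value before two different steps, the files used in between would form a smaller balanced pair. So at most $s$ steps start from a value in $\{1-s,\dots,0\}$. Thus $|X'|\le s$ and $S(X')\le s^2$.

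*Divisible sizes.* Take a largest file of the pair, of size $a$. Add up the sizes on the other side in decreasing order. Both $a$ and the current partial sum are multiples of the next size, so some partial sum equals $a$. Minimality gives $S(X')=a\le s$. ∎

## Appendix C. Proof of Property 2

Write $Y_\sigma=Y\cap\mathcal F_\sigma$. Call a class *large* if $S(Y_\sigma)>W$ and *small* otherwise. Let $\ell$ be the number of large classes. For $f\in Y$, put $a_f=S_f^2$ in a large class and $a_f=WS_f$ in a small class. With $a=\sum_{f\in Y}a_f$, we have
$$a+\ell W^2\le V(Y).\tag{9}$$

*1) Inclusion probabilities.* Start from a point mass $P_0$ on a member of $\mathcal N$. Let $q^0_f=P_0(f\in A)$ and $g_f=a_f/(q^0_f+1/F)$ for $f\in Y$. Let $\tilde g_f$ be $g_f$ rounded down to a multiple of $a/F$. While some $A\in\mathcal N$ has $\tilde g(A\cap Y)>2a$, replace $P_0$ by $(1-\gamma)P_0+\gamma\delta_A$, where $\gamma=F^{-2}$.

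Consider the potential $\sum_{f\in Y}a_f\log(q_f^0+1/F)$. Along such a step, its initial derivative exceeds $2a-\sum_fg_fq_f^0\ge a$, and its second derivative is at least $-aF^2$. Each step therefore raises it by at least $a/(2F^2)$. Its range has length at most $a\log(F+1)$. So the process stops within $2F^2\log(F+1)$ steps, and then
$$\sum_{f\in A\cap Y}\frac{a_f}{q_f^0+1/F}\le3a\quad\text{for all }A\in\mathcal N.$$

For each $f\in Y$ fix $A^f\in\mathcal N$ containing $f$. Let $\mathcal S$ consist of these sets and the support of $P_0$. For each large class define:

- $k_\sigma=\max_{A\in\mathcal S}|A\cap Y_\sigma|$;
- $I_\sigma$, a set of $k_\sigma$ files of $Y_\sigma$ with the largest values $y_f$, and $O_\sigma=Y_\sigma\setminus I_\sigma$;
- $n_\sigma(A)=|A\cap O_\sigma|$, and a maximiser $A^\sigma\in\mathcal S$ of $n_\sigma$.

Let $P$ be the average of three distributions: $P_0$, the law of $A^f$ for a uniform $f\in Y$, and the law of $A^\sigma$ for a uniform large class. If $\ell=0$, use $P_0$ as the third. Put $q_f=P(f\in A)$ and $\bar n_\sigma=\mathbb E_Pn_\sigma(A)=q(O_\sigma)$. Then $q_f\ge(q_f^0+1/F)/3$, and
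$$\sum_{f\in A\cap Y}\frac{a_f}{q_f}\le9a\quad(A\in\mathcal N),\qquad n_\sigma(A)\le3\ell\bar n_\sigma\quad(A\in\mathcal S).\tag{10}$$

*2) Reshuffling.* Generate a random cache content and weight vector $h$ by one of the following two experiments, each chosen with probability $1/2$. Unspecified weights are zero.

*Experiment I.* Draw $A\sim P$. In each large class with $O_\sigma\ne\emptyset$, remove the files of $A\cap O_\sigma$ and make $n_\sigma(A)$ draws from $O_\sigma$, with probabilities $q_f/\bar n_\sigma$. Given $A$, all the draws, in all classes, are pairwise independent.

Insert the drawn files. Whenever a draw repeats an earlier one, insert an absent file of $I_\sigma$ instead. There are enough such files, since $|A\cap I_\sigma|+n_\sigma(A)\le k_\sigma$.

Let $\nu_f$ count the draws of $f$. Set $h_f=2\nu_f/q_f$ on each $O_\sigma$, and $h_f=2\,\mathbb I\{f\in A\}/q_f$ for the files of $Y$ in small classes.

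*Experiment II.* Choose a large class uniformly. Take a member of $\mathcal S$ with $k_\sigma$ files in $Y_\sigma$, and replace these files by $I_\sigma$. Set $h_f=2\ell$ on $I_\sigma$. If $\ell=0$, take any member of $\mathcal N$ with $h=0$.

Both experiments preserve the number of files of each size, and hence feasibility. Since $\mathbb E\nu_f=q_f$ in Experiment I, item 2 holds, and the draws preserve the expected value of $y$. Substituting files of $I_\sigma$ cannot lower $y$ in either experiment. This gives item 1.

*3) Second moment.* Let $B$ be as in item 3. Experiment II contributes at most
$$2\ell\sum_\sigma S(B\cap I_\sigma)^2\le2\ell W^2.$$

In Experiment I, write $\sum_{f\in B}S_fh_f=2(T_1+T_2)$. Here $T_1$ comes from the part $B_1$ of $B$ in small classes, and $T_2$ from $B_2=B\cap\bigcup_\sigma O_\sigma$. This experiment contributes at most $4\mathbb ET_1^2+4\mathbb ET_2^2$. By Cauchy–Schwarz,
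$$\mathbb ET_1^2\le W\sum_{f\in B_1}S_f/q_f=\sum_{f\in B_1}a_f/q_f.$$

Each draw from $O_\sigma$ adds to $T_2$ a term with mean $S(B\cap O_\sigma)/\bar n_\sigma$ and second moment $\sum_{f\in B\cap O_\sigma}S_f^2/(q_f\bar n_\sigma)$. Pairwise independence gives
$$\mathbb E\,\mathrm{Var}(T_2\mid A)\le\sum_{f\in B_2}a_f/q_f.$$
The conditional mean is $\sum_\sigma S(B\cap O_\sigma)\,n_\sigma(A)/\bar n_\sigma$. By (10) it lies in $[0,3\ell W]$, and its expectation is at most $W$. Its second moment is therefore at most $3\ell W^2$.

Combining these bounds with (9) and (10),
$$\mathbb E\Big(\sum_{f\in B}S_fh_f\Big)^2\le36a+14\ell W^2\le36V(Y).$$

*4) Sparsity.* Items 1–3 depend only on the expectations of $\hat\Delta$, of the $h_f$, and of the products $h_fh_{f'}$. By Carathéodory's theorem, a distribution on at most $2+F+F(F+1)/2\le2F^2$ outcomes has the same expectations. ∎

## Appendix D. Running Time

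At precision $\epsilon$, the value $y(A)$ of a feasible set is one of at most $8FM/\epsilon+1$ grid points. In Appendix C, $\tilde g(A\cap Y)$ takes at most $F^2+1$ values. A dynamic program over the files computes the least total size for each value of $y$, or each pair of values of $y$ and $\tilde g$, optionally with one file forced. This solves every knapsack problem used above in $\mathrm{poly}(F)M/\epsilon$ operations, for arbitrary real sizes.

For the pairwise independent draws, take independent uniform $\xi,\xi'\in[0,1)$. Obtain the $i$th draw, $i\le F$, from $(\xi+i\xi')\bmod1$ by inverting its distribution function. For each $A\in\mathcal S$, the outcome is constant on the cells of an arrangement of $O(F^3)$ lines in the unit square. All outcomes and their probabilities can thus be listed in $\mathrm{poly}(F)$ operations. The Carathéodory reduction is done by Gaussian elimination.

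Epoch $j$ therefore needs $\mathrm{poly}(F)(j+1)M/\epsilon_j$ operations, including a possible rebuild. They take place after the sampling in Step 1, when $t\ge2^j(M/\epsilon_j)^2$. The total by period $t$ is at most $\mathrm{poly}(F)\sqrt t\sum_j(j+1)2^{-j/2}$, as claimed in Theorem 1. ∎

## Appendix E. Proofs of Theorems 3 and 4

### A. A change of measure

Let $\mathcal G_1,\dots,\mathcal G_n$ be disjoint groups of files, each of total size $\mu$. The files of a group share one Bernoulli demand of mean $1/2-\eta$, where $0<\eta\le1/4$, independent of all other demands. Suppose that:

- the smallest positive gap is $\Delta=\mu\eta$, and a feasible set that meets $k$ of the groups has gap at least $k\Delta$;
- if the mean of any one group is raised to $1/2+\eta$, then every optimal set meets that group.

Let $T_i$ count the periods up to $t$ in which the cache meets $\mathcal G_i$. Let $\mathbb P'$ be the law with the mean of $\mathcal G_i$ raised. By the chain rule, the divergence between the two laws of the history is $\mathbb E[T_i]\,\mathrm{kl}(\tfrac12-\eta,\tfrac12+\eta)\le22\eta^2\,\mathbb ET_i$.

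The Bretagnolle–Huber inequality [19, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. Take $E=\{T_i>t/2\}$. For a consistent policy the left-hand side is $o(t^{b-1})$ for all $b>0$. Hence $\liminf\mathbb ET_i/\log t\ge1/(22\eta^2)$, and
$$\liminf_{t\to\infty}\frac{R_{Sa}(t)}{\log t}\ge\frac{Un\mu^2}{22\Delta}.\tag{11}$$

### B. Proof of Theorem 3

*(a)* Take $F$ files of size $s$ with independent Bernoulli demands. Give $m$ of them mean $1/2$. Each other file is a group of mean $1/2-\eta$. Then (11) applies with $n\mu^2=(F-m)s^2\ge\frac34Fs^2$.

*(b)* Let $g=\min\{\lfloor\kappa/2\rfloor+1,\lfloor F/(m+1)\rfloor\}\ge2$. Then $g-1\ge\frac16\min\{\kappa,F/m\}$. Form $g$ groups, each of total size $M$:

- $\mathcal G_0$ has $m$ files of size $s$;
- $\mathcal G_1$ has $m+1$ files of size $M/(m+1)$;
- for $2\le i<g$, $\mathcal G_i$ has $m$ files of size $b_i$ and one of size $M-mb_i$.

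Choose the $b_i$ so close to $M/(m+1)$ that all sizes lie in $(0,s]$, and so that $M,b_2,\dots,b_{g-1}$ are linearly independent over the rationals. All remaining files have size $s$ and zero demand. There are at most $2g-2\le\kappa$ sizes.

The groups are the only subsets of $\bigcup_i\mathcal G_i$ with total size exactly $M$. Indeed, by linear independence such a subset contains each $\mathcal G_i$, $i\ge2$, entirely or not at all. If it contains none of them, it has $n_0$ files of $\mathcal G_0$ and $n_1$ files of $\mathcal G_1$, with $n_0(m+1)+n_1m=m(m+1)$. This forces $n_0\in\{0,m\}$. Consequently there is $\zeta>0$ such that every other feasible set takes total size at most $M-\zeta$ from $\bigcup_i\mathcal G_i$.

Give $\mathcal G_0$ mean $1/2$ and the other groups mean $1/2-\eta$. The latter groups have gap $M\eta$, and every other suboptimal set has gap at least $\zeta/2$. Whenever $gM\eta\le\zeta/2$, (11) applies with
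$$n\mu^2=(g-1)M^2\ge\tfrac16\min\{\kappa M^2,FsM\}.$$
Use this library or that of (a), whichever gives the larger bound. Since $22(4/3+6)<200$, (b) follows.

*(c)* Use the construction of (b) with $g=2$ for the capacity $s(s-1)$. The two sizes are $s$ and $s-1$. Add $m-s+1$ files of size $s$ whose demand is always one, and raise the capacity to $M$. This uses $m+s\le F$ files. The remaining ones have size $s$ and zero demand.

Under both the original and the raised means, a set that omits a file of demand one has gap at least $s/4$. So for small $\eta$, (11) applies with $n\mu^2=s^2(s-1)^2\ge s^4/4$. Combining with (a) as before proves (c). ∎

### C. Proof of Theorem 4

Let $T(t)$ count the periods up to $t$ in which the second file is stored. Let $\mathbb P'$ be the law with means $(1/2,3/4)$. Each observation of the second file changes the likelihood ratio by a factor of at most three. Therefore
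$$\mathbb P\big(T(t)\le\tfrac12\log_3t\big)\le\sqrt t\;\mathbb P'(T(t)\le t/2)=O(t^{-1/2}\log t).$$
By Markov's inequality, there is a constant $c$ such that $\mathbb P(T(t)>c\log t)\le1/4$ for all large $t$.

Fix an integer $b\ge2$ with $b>2c\log3$, and let $t_i=2^{b^i}$. With probability at least $3/4-o(1)$, we have $T(t_{i+1})>T(t_i)$. With probability $1-o(1)$, the first file is also stored in $(t_i,t_{i+1}]$, again by Markov's inequality. The two files do not fit together, so these events force a fetch in that interval. There are $\Omega(\log\log t)$ such intervals before $t$. ∎
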